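# When Does the Ill-Posedness Cancel? Regression under Endogenous Selection with a Typical Instrument

Claude

*Autonomous unpublished manuscript*

When covariates are independent of selection given the outcome, the inverse selection probability solves an ill-posed equation. Breunig, Mammen and Simoni gave an operator inequality under which the ill-posedness does not carry over to the regression function. We ask whether that inequality is typical. For a bounded scalar outcome, we draw the conditional density of $d$ continuous covariates at random. It is a smooth positive density plus a small Legendre series with independent uniform coefficients, smoothness $\alpha>d+3/2$ and length scales $\ell_x,\ell_y$. The density of the observed outcomes is bounded above and below, and the inverse selection probability has smoothness $\beta>d$.

If $d\geqslant2$, then almost surely the inequality holds and the complete-data rate is attained. If $d=1$, then almost surely it fails, and the optimal squared error is, up to arbitrarily small powers of $n$,
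$$n^{-2\alpha/(2\alpha+1)}+n^{-1+\theta\alpha/(\alpha+\beta)},\qquad \theta=\frac{\ell_x}{\ell_x+\ell_y}.$$
The exponent thus varies continuously with the ratio of the length scales, although that ratio changes neither the smoothness nor the degree of ill-posedness.

*Keywords:* Endogenous selection, shadow variable, inverse problem, link condition, minimax rate, random matrix.

*JEL classification:* C14, C26

## 1. Introduction

This paper studies how much accuracy is lost in nonparametric regression when the outcome itself determines whether it is observed. Let $Y^*$ be the outcome, $X$ a vector of $d$ covariates and $\Delta$ a response indicator. The data are $n$ independent copies of $(\Delta,Y,X)$, where $Y=\Delta Y^*$. We wish to estimate $\varphi=\mathbf E[Y^*|X=\cdot]$ and $\mu=\mathbf E[Y^*]$ under the restriction
$$\Delta\perp\!\!\!\perp X\mid Y^*.\tag{1.1}$$

Put $g=1/\mathbb P(\Delta=1|Y^*=\cdot)$ and $T\phi=\mathbf E[\Delta\phi(Y)|X=\cdot]$, and let $M$ denote multiplication by $y$. Then
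$$Tg=1\qquad\text{and}\qquad\varphi=TMg.$$
The first equation is due to D'Haultfoeuille [2010] and is ill-posed. Breunig et al. [2017] observed that the second equation applies $T$ again, which may undo the damage caused by inverting it. They obtained the complete-data rate for $\varphi$ under smoothness conditions and their Assumption 5 (iv), namely
$$\|TM\phi\|_X\leqslant C\|T\phi\|_X\quad\text{for all }\phi.\tag{1.2}$$
Their Example 3.1 derives (1.2) from a link condition in the Legendre basis. This leaves open whether (1.2) should be expected of a smooth distribution with no special structure.

Related work also starts from assumptions on the operator. Optimal rates in instrumental regression rest on link or source conditions, see Hall and Horowitz [2005], Chen and Reiß [2011], Breunig and Johannes [2016] and, recently, Baquet and Van Bever [2026]. Root-$n$ estimation of a functional requires a range condition, see Severini and Tripathi [2012]. Li et al. [2023] and Bennett et al. [2023] build inference under (1.1) on conditions of this type. Yang et al. [2023] assume the existence of a bridge function to estimate the regression.

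A second line of work asks what holds for most distributions. Andrews [2017] and Chen et al. [2014] show that completeness is generic in suitable senses. Completeness concerns injectivity alone, and it gives neither (1.2) nor a rate.

We put a probability measure on smooth conditional densities and determine what holds for almost every one of them. Under the assumptions listed in the abstract, which Section 2 makes precise, the answer depends on the number of covariates.

With two or more continuous covariates, (1.2) holds almost surely. The function $\varphi$ can be estimated at the complete-data rate, and $\mu$ at the root-$n$ rate. No condition on the operator has to be imposed.

With a single covariate, $T$ is still injective, but (1.2) fails almost surely. It is replaced by a Hölder inequality with critical exponent $1-\theta$. The mean $\mu$ is not root-$n$ estimable. The complete-data rate for $\varphi$ is attainable if $\alpha+\beta>\theta\alpha(2\alpha+1)$ and unattainable if $\alpha+\beta<\theta\alpha(2\alpha+1)$.

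In all these cases the $j$-th singular value of $T$ has exact order $j^{-\alpha}$. The differences therefore cannot be read off from the usual degree of ill-posedness. They come from an infinite random matrix that behaves like a tall matrix in some Sobolev norms and like a wide one in others. We locate the transition exactly.

Section 2 introduces the model and describes the operator. Section 3 gives a two-step estimator, its rates and the lower bounds. The appendix contains all proofs.

## 2. Identification and Stability

### 2.1. Setup and Main Assumptions

Let $X$ take values in $[-1,1]^d$ and $Y^*$ in $[-1,1]$. Densities and integrals refer to the uniform probability measures on these sets. Let $\{e_j\}_{j\geqslant0}$ be the orthonormal Legendre polynomials, and let $\{f_i\}_{i\geqslant0}$ be their $d$-fold tensor products, ordered by total degree. Then $\|e_j\|_\infty=\sqrt{2j+1}$ and $\|f_i\|_\infty\leqslant C\sqrt{1+i}$.

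**Assumption 1.** *The conditional density of $X$ given $Y^*=y$ is*
$$p(x|y)=p_0(x|y)+\sum_{i,j\geqslant1}\sigma_{ij}\,\xi_{ij}\,f_i(x)e_j(y),\qquad \sigma_{ij}=\frac{\sigma}{(\ell_x\,i^{1/d}+\ell_y\,j)^{\alpha+d/2}}.$$
*Here $p_0$ is a strictly positive $C^\infty$ conditional density, $\ell_x,\ell_y>0$ and $\alpha>d+3/2$. The $\xi_{ij}$ are independent and uniform on $[-\sqrt3,\sqrt3]$. The constant $\sigma>0$ is so small that $\sqrt3\sum_{i,j}\sigma_{ij}\|f_i\|_\infty\|e_j\|_\infty\leqslant\frac12\min p_0$.*

The last sum is finite because $\alpha>d+3/2$. Hence $p(x|y)$ is a conditional density that is bounded above and away from zero, uniformly in $\xi=(\xi_{ij})$.

The array $\xi$ is drawn once and is unknown to the econometrician. The density $p_0$ may carry strong dependence, and the perturbation may be arbitrarily small. Since $f_i$ has degree of order $i^{1/d}$, the numbers $\ell_x$ and $\ell_y$ act as length scales in the two variables. We write
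$$\theta=\ell_x/(\ell_x+\ell_y).$$

Let $q(y)=\mathbb P(\Delta=1|Y^*=y)\,p_Y(y)$ be the subdensity of the observed outcomes, so that $Y^*$ has density $p_Y=qg$. Under (1.1), the triple $(\xi,q,g)$ determines the law of the data.

**Assumption 2.** *Condition (1.1) holds. For fixed $\beta>d$ and $B\geqslant3$, the pair $(q,g)$ belongs to*
$$\mathcal P=\Big\{(q,g):\ B^{-1}\leqslant q\leqslant B,\ \ g\geqslant1,\ \ \sum_j(1\vee j)^{2\beta}\langle g,e_j\rangle^2\leqslant B^2,\ \ \int qg=1\Big\}.$$

No smoothness is required of $q$.

### 2.2. Notation

For $h=\sum_jh_je_j$ and $u=\sum_iu_if_i$ put
$$\|h\|_s^2=\sum_j(1\vee j)^{2s}h_j^2,\qquad\|u\|_s^2=\sum_i(1\vee i)^{2s/d}u_i^2 .$$
The corresponding Hilbert spaces are $H_Y^s$ and $H_X^s$. For $s<0$ they are spaces of coefficient sequences. By the three-term recursion, $M$ is a tridiagonal matrix with bounded entries, so it is bounded on every $H_Y^s$.

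The orthogonal projections onto $\mathcal G_k=\operatorname{span}(e_0,\dots,e_{k-1})$ and $\operatorname{span}(f_0,\dots,f_{l-1})$ are $E_k$ and $F_l$. We write $e_{\underline k}$ and $f_{\underline l}$ for the vectors of these basis functions, and we identify functions with their coefficient vectors.

Further, $\|u\|_X^2=\mathbf E[u^2(X)]$ and $\|\phi\|_{\mathcal G}^2=\mathbf E[\Delta\phi^2(Y)]$. Both norms are equivalent to $\|\cdot\|_0$. With $(Kh)(x)=\int p(x|y)h(y)$ we have
$$p_X=K(qg),\qquad T\phi=K(q\phi)/p_X,\qquad\psi:=\varphi\,p_X=KM(qg).\tag{2.1}$$

### 2.3. The Operator of a Typical Design

**Theorem 2.1.** *Let Assumption 1 hold and fix $r\in(0,\alpha)$. For almost every $\xi$, the operator $K$ extends to a bounded map $H_Y^{r-\alpha}\to H_X^r$, and the following hold.*

*(i) If $d\geqslant2$, then $\|Kh\|_0\asymp\|h\|_{-\alpha}$.*

*(ii) If $d=1$ and $r>\theta\alpha$, then $\|Kh\|_r\asymp\|h\|_{r-\alpha}$.*

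*(iii) If $d=1$ and $r<\theta\alpha$, then there is $h\in H_Y^{r-\alpha}$ with $Kh=0$, $h_0=0$ and $h_1=1$.*

Parts (i) and (ii) imply that $T$ is injective, so $g$ and $\varphi$ are identified. For constant $q$, part (i) is the link condition in Assumption 6 (ii) of Breunig et al. [2017].

Part (iii) exhibits a generalized function that changes the mean of the outcome and is invisible to the instrument. It is too rough to destroy identification, but its truncations slow down estimation.

**Corollary 2.2.** *Let Assumptions 1 and 2 hold. For almost every $\xi$ and all $(q,g)\in\mathcal P$, the $j$-th singular value of $T$ has exact order $j^{-\alpha}$, and the following hold.*

*(i) If $d\geqslant2$, then (1.2) holds, and $\mathbf E[w(X)|Y^*]=Y^*$ has a square integrable solution $w$.*

*(ii) If $d=1$, then this equation has no square integrable solution. The inequality*
$$\|TM\phi\|_X\leqslant C\,\|T\phi\|_X^{1-\kappa}\,\|\phi\|_{\mathcal G}^{\kappa}\quad\text{for all }\phi\tag{2.2}$$
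*holds with some $C$ if $\theta<\kappa<1$, and with no $C$ if $0\leqslant\kappa<\theta$. In particular, (1.2) fails.*

The equation for $w$ is the representer condition of Li et al. [2023].

**Remark 2.1** (Origin of the threshold). In orthonormal coordinates of $H_Y^{r-\alpha}$ and $H_X^r$, the random part of $K$ is a matrix with independent entries. A finite matrix with equal variances is tall exactly when the column sums of its variances exceed the row sums. For $d\geqslant2$ and $r=0$, our row sums tend to zero and our column sums do not. For $d=1$, both have positive limits, and their ratio is
$$\frac{\ell_y\,r}{\ell_x(\alpha-r)}.$$
This ratio crosses one at $r=\theta\alpha$. □

## 3. Nonparametric Regression with a Typical Instrument

We first show what a two-step estimator achieves, and then that its exponents cannot be improved. In this section $\mathbb P$ and $O_p$ refer to the sample, with $\xi$ held fixed, and $\mathbb P_n$ denotes the sample mean.

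### 3.1. The Estimators and their Rates of Convergence

Set
$$k=\lceil n^{1/(2\alpha+2\beta)}\rceil,\qquad l=\lceil(k\log n)^d\rceil,\qquad m=\lceil n^{d/(2\alpha+d)}\rceil .$$
The first step is the minimum-norm solution of
$$\widehat g_n=\arg\min_{\phi\in\mathcal G_k}\big\|\mathbb P_n\big[(\Delta\phi(Y)-1)f_{\underline l}(X)\big]\big\|^2 .$$
In the second step we compute
$$\widehat\mu_n=\mathbb P_n[Y\widehat g_n(Y)],\qquad\widehat\psi_n=\sum_{i<m}\mathbb P_n[Y\widehat g_n(Y)f_i(X)]\,f_i,\qquad\widehat p_n=\sum_{i<m}\mathbb P_n[f_i(X)]\,f_i .$$
The estimator $\widehat\varphi_n$ is $\widehat\psi_n/\widehat p_n$ truncated to $[-1,1]$, and is zero where $\widehat p_n=0$.

This is a variant of the procedure of Breunig et al. [2017]. We use identity weighting, a ratio in the second step, and a separate number $l$ of first-step instruments. The estimator does not depend on $p_0,\sigma,\ell_x,\ell_y$ or $\xi$. Define
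$$\rho_n=n^{-1+\theta\alpha/(\alpha+\beta)}.$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. For almost every $\xi$, the following bounds hold uniformly over $\mathcal P$.*

*(i) If $d\geqslant2$, then*
$$\|\widehat\varphi_n-\varphi\|_X^2=O_p\big(n^{-2\alpha/(2\alpha+d)}\big),\qquad|\widehat\mu_n-\mu|^2=O_p(n^{-1}).$$

*(ii) If $d=1$, then for every $\varepsilon>0$,*
$$\|\widehat\varphi_n-\varphi\|_X^2=O_p\big(n^{-2\alpha/(2\alpha+1)}+n^\varepsilon\rho_n\big),\qquad|\widehat\mu_n-\mu|^2=O_p(n^\varepsilon\rho_n).$$

### 3.2. Lower Bounds

**Theorem 3.2.** *Let Assumptions 1 and 2 hold.*

*(i) There is $c>0$ with the following property. For every sequence of estimators $\widetilde\varphi_n$ that does not depend on $\xi$, and for almost every $\xi$,*
$$\sup_{\mathcal P}\mathbb P\big(\|\widetilde\varphi_n-\varphi\|_X^2\geqslant c\,n^{-2\alpha/(2\alpha+d)}\big)\to1 .$$
*This remains true if $Y^*$ is always observed.*

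*(ii) Let $d=1$. For almost every $\xi$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\varphi_n}\ \sup_{\mathcal P}\mathbb P\big(\|\widetilde\varphi_n-\varphi\|_X^2\geqslant n^{-\varepsilon}\rho_n\big)\geqslant\tfrac12 ,$$
*where the estimators may depend on $\xi$. The same bound holds for $|\widetilde\mu_n-\mu|^2$.*

By part (ii), the term $\rho_n$ is present even when the conditional density is known. The complete-data rate is a lower bound for every $d$, and for $d=1$ it is attained when $\alpha+\beta>\theta\alpha(2\alpha+1)$.

**Example 3.1.** Let $d=1$, $\alpha=3$ and $\beta=2$, so that the complete-data rate is $n^{-6/7}$. The optimal squared error is $n^{-a}$, up to arbitrarily small powers of $n$, with the following values of $a$.

| $\ell_x/\ell_y$ | $1/4$ | $1$ | $4$ |
|---|---|---|---|
| regression $\varphi$ | $6/7$ | $7/10$ | $13/25$ |
| mean $\mu$ | $22/25$ | $7/10$ | $13/25$ |

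The coefficients $\sigma_{ij}$ of the three designs differ only by bounded factors. □

**Remark 3.1** (Smoothness can hurt). For $d=1$, the exponent $1-\theta\alpha/(\alpha+\beta)$ decreases in $\alpha$ and tends to $1-\theta$. Beyond some point, a smoother design therefore makes the regression harder to estimate. With equal length scales, fixed $\beta$ and large $\alpha$, the optimal error is close to $n^{-1/4}$, while the complete-data error is close to $n^{-1/2}$. □

**Remark 3.2** (Scope). The word "typical" refers to the measure in Assumption 1, and structured designs may lie in its null set. For $d=1$ we identify the exponent of $\rho_n$ but not possible subpolynomial factors. We do not decide (2.2) at $\kappa=\theta$. □

## A. Appendix

The constants $c,C>0$ may change from line to line. They may depend on $\xi$, on $r$ and on the fixed parameters, but not on $n$ or on $(q,g)\in\mathcal P$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $\preceq$ is the semidefinite order. We use three standard inequalities.

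**(N)** Let an $m\times k$ matrix have independent centered entries bounded by $\tau$. Then its norm exceeds $C\tau(\sqrt m+\sqrt k)$ with probability at most $2e^{-m-k}$, where $C$ is absolute (Vershynin [2018, Theorem 4.4.5]).

**(C)** Let $Z_u$ be independent positive semidefinite $k\times k$ matrices of norm at most $R$, with $\sum_u\mathbf EZ_u\succeq cI$. Then $\lambda_{\min}(\sum_uZ_u)\leqslant c/2$ has probability at most $ke^{-c/(8R)}$ (Tropp [2012, Theorem 1.1]).

**(B)** Let $Z_u$ be independent centered $l\times k$ matrices of norm at most $R$, with $\|\sum_u\mathbf EZ_uZ_u^t\|\vee\|\sum_u\mathbf EZ_u^tZ_u\|\leqslant v$. Then $\|\sum_uZ_u\|\geqslant t$ has probability at most $(l+k)\exp\{-t^2/(2v+2Rt/3)\}$ (Tropp [2012, Theorem 1.6]).

### A.1. Proofs of Section 2

**Proof of Theorem 2.1.** In this proof, probabilities refer to $\xi$.

*Step 1: upper bounds.* Split $Z=(\sigma_{ij}\xi_{ij})_{i,j\geqslant1}$ into blocks $Z_{ab}$, $a,b\geqslant0$, with rows $2^{da}\leqslant i<2^{d(a+1)}$ and columns $2^b\leqslant j<2^{b+1}$. Let $Z^{(a)}$ retain the blocks whose larger index is $a$. By (N) and the Borel–Cantelli lemma, almost surely, for all $a$ and $b$,
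$$\|Z_{ab}\|\leqslant C2^{-(\alpha+d/2)(a\vee b)}\big(2^{da/2}+2^{b/2}\big),\qquad\|Z^{(a)}\|\leqslant C2^{-\alpha a}.\tag{A.1}$$
The Legendre coefficients of $p_0$ decay faster than any power. Summing the second bound over $a$ therefore gives, for $0\leqslant r<\alpha$,
$$\|K(I-E_k)h\|_0\leqslant Ck^{-\alpha}\|h\|_0,\qquad\|(I-F_l)Kh\|_r\leqslant Cl^{(r-\alpha)/d}\|h\|_0.\tag{A.2}$$

Apart from row and column zero, the matrix of $K:H_Y^{r-\alpha}\to H_X^r$ in orthonormal coordinates is $\widetilde W=W+W^0$. Here $W^0$ is a nonrandom Hilbert–Schmidt matrix and
$$W_{ij}=i^{r/d}\,\sigma_{ij}\,j^{\alpha-r}\,\xi_{ij}.$$
By (A.1),
$$\|W_{ab}\|\leqslant\begin{cases}C2^{-(\alpha-r)(a-b)},&a\geqslant b,\\ C2^{-r(b-a)}\big(2^{-d(b-a)/2}+2^{-(d-1)b/2}\big),&a<b.\end{cases}$$
If $0<r<\alpha$, or if $r=0$ and $d\geqslant2$, then for some $\delta>0$,
$$\|W_{ab}\|\leqslant C2^{-\delta|a-b|}.\tag{A.3}$$
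By Young's inequality for sequences, $W$ is bounded on $\ell^2$. Moreover $(Kh)_0=h_0$, and $Ke_0$ is smooth. This proves all the upper bounds in the theorem.

*Step 2: lower bounds on windows.* In Steps 2 and 3, suppose that
$$d\geqslant2\text{ and }r=0,\qquad\text{or}\qquad d=1\text{ and }\theta\alpha<r<\alpha.\tag{A.4}$$
Let $W'$ be $W$ with the rows $1,2,4,8,\dots$ set to zero. We claim that there is $c>0$, *not depending on $L$*, with the following property. Almost surely, for every integer $L\geqslant1$ and all sufficiently large $N=2^b$,
$$\|W'z\|\geqslant c\|z\|\quad\text{for all }z\text{ supported in }[N,2^LN).\tag{A.5}$$
By the Borel–Cantelli lemma, it suffices to bound the failure probability by $C_LN^{-1/3}$. Write $s_{ij}=\mathbf EW_{ij}^2$.

Let $d\geqslant2$. Then $s_{ij}\leqslant Cj^{-d}$ for all $i$, and $s_{ij}\geqslant cj^{-d}$ for $i\leqslant j^d$. Keep the nonzero rows of $W'$ with $i\leqslant(2^LN)^d$ and restrict them to the window. Each has squared length at most $C\sum_{j\geqslant N}j^{-d}\leqslant C/N$. For large $N$, their covariance matrices sum to at least $cI$, with $c$ independent of $L$. By (C), the failure probability is at most $2^LNe^{-cN}$.

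Let $d=1$. Then
$$s_{ij}=\sigma^2\,i^{2r}j^{2\alpha-2r}(\ell_xi+\ell_yj)^{-2\alpha-1}\leqslant C/j .$$
The column and row sums are Riemann sums of continuous, unimodal, integrable functions. As $j\to\infty$ and $i\to\infty$, respectively, they converge to
$$S_{\rm col}=\int_0^\infty\frac{\sigma^2u^{2r}\,du}{(\ell_xu+\ell_y)^{2\alpha+1}}=\frac{\sigma^2\,\Gamma(2r+1)\Gamma(2\alpha-2r)}{\ell_x^{2r+1}\,\ell_y^{2\alpha-2r}\,\Gamma(2\alpha+1)},$$
$$S_{\rm row}=\int_0^\infty\frac{\sigma^2u^{2\alpha-2r}\,du}{(\ell_x+\ell_yu)^{2\alpha+1}}=\frac{\sigma^2\,\Gamma(2r)\Gamma(2\alpha-2r+1)}{\ell_x^{2r}\,\ell_y^{2\alpha-2r+1}\,\Gamma(2\alpha+1)}.$$
Consequently
$$\gamma^2:=\frac{S_{\rm col}}{S_{\rm row}}=\frac{\ell_y\,r}{\ell_x(\alpha-r)}>1 .$$
After multiplying $W$ by a constant, we may assume that $S_{\rm col}=\gamma$ and $S_{\rm row}=1/\gamma$.

Choose $\epsilon>0$ with $1/\gamma<1-4\epsilon$ and $(1-\epsilon)\gamma>1+2\epsilon$. Choose $D$ so large that the second inequality persists when the integral defining $S_{\rm col}$ is restricted to $[1/D,D]$. Consider the submatrix of $W'$ with rows $N/D\leqslant i\leqslant D2^LN$ and columns in the window. The number of its zeroed rows is bounded in $N$, so they change each column sum by $O(1/N)$.

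For large $N$, this submatrix satisfies the hypotheses of Lemma A.1 below, with a constant $A$ depending on $L$. Since $\epsilon$ does not depend on $L$, the claim follows.

*Step 3: a global lower bound.* We show that, almost surely,
$$\widetilde W\text{ with its first row deleted is bounded below on }\ell^2.\tag{A.6}$$
Let $\widetilde W'$ be $\widetilde W$ with the rows $1,2,4,\dots$ set to zero. By (A.3), (A.5) and Lemma A.2 below, $W'$ is bounded below on the vectors supported beyond some index. Since $W^0$ is compact, the same holds for $\widetilde W'$ with a larger index. In particular, $\widetilde W'$ has a finite-dimensional kernel.

Now restore the rows $2,4,8,\dots$ one at a time. Each is independent of the rows already present. For a fixed nonzero $z\in\ell^2$, the variable $\sum_j\widetilde W_{ij}z_j$ has no atoms, because one summand is uniform and independent of the others. So, while the kernel is nontrivial, each restored row almost surely lowers its dimension.

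The matrix in (A.6) is therefore injective. It is also bounded below on a closed subspace of finite codimension, so it has closed range. This proves (A.6).

*Step 4: conclusion.* Under (A.4) we have $|h_0|\leqslant\|Kh\|_r$, and (A.6) gives
$$\|h-h_0e_0\|_{r-\alpha}\leqslant C\|K(h-h_0e_0)\|_r\leqslant C\|Kh\|_r .$$
This proves (i) and (ii).

For (iii), let $d=1$ and $r<\theta\alpha$. The transpose $\widetilde W^t$ has the same form as $\widetilde W$, with $(r,\ell_x,\ell_y)$ replaced by $(\alpha-r,\ell_y,\ell_x)$. Since $\alpha-r>(1-\theta)\alpha$, statement (A.6) applies to it. Taking adjoints shows that $\widetilde W$ with its first column deleted is onto. Hence there is $z\in\ell^2$ with $z_1=1$ and $\widetilde Wz=0$. Put $h_0=0$ and $h_j=j^{\alpha-r}z_j$ for $j\geqslant1$. □

The next lemma is of a known type. Sharper bounds follow from Bandeira et al. [2023] and Brailovskaya and van Handel [2024], see also Dumitriu and Zhu [2022]. We give a short proof by the barrier method of Batson et al. [2012], which Srivastava and Vershynin [2013] and Chafaï and Tikhomirov [2018] adapted to random matrices.

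**Lemma A.1.** *Fix $0<\epsilon<1/4$ and $A\geqslant1$. Let $V$ be an $m\times k$ matrix with $m,k\leqslant AN$. Suppose that its entries are independent and centered, with variances $s_{ij}\leqslant A/N$ and $\mathbf EV_{ij}^4\leqslant3s_{ij}^2$, and that*
$$\max_i\sum_js_{ij}\leqslant1-4\epsilon,\qquad(1-\epsilon)\min_j\sum_is_{ij}\geqslant1+2\epsilon .$$
*Then $\lambda_{\min}(V^tV)\geqslant\epsilon^2$ with probability at least $1-CN^{-1/3}$, where $C$ depends only on $A$ and $\epsilon$.*

**Proof.** We may assume that $N$ is large. Let $v_i^t$ be the $i$-th row of $V$ and put $\Sigma_i=\mathbf Ev_iv_i^t\preceq(A/N)I$. The fourth moment condition gives, for every nonrandom $G\succeq0$,
$$\operatorname{Var}(v_i^tGv_i)\leqslant2\operatorname{tr}(\Sigma_iG\Sigma_iG),\qquad\mathbf E(v_i^tGv_i)^2\leqslant3(\operatorname{tr}\Sigma_iG)^2.\tag{A.7}$$

*The process.* Start from $H_0=I$. Given $H=H_{i-1}$, call step $i$ *good* if
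$$\operatorname{tr}(\Sigma_iH)\leqslant1-3\epsilon\qquad\text{and}\qquad\|H\|_F\leqslant N^{2/3},$$
and *bad* otherwise. At a bad step put $H_i=(H^{-1}+I/N)^{-1}$. At a good step put
$$G=\big(H^{-1}-(1-\epsilon)\Sigma_i\big)^{-1},\qquad H_i=G-Gv_iv_i^tG\;\mathbb 1\{v_i^tGv_i\leqslant1-\epsilon\}.$$

At a good step $\Sigma_i\preceq AN^{-1/3}H^{-1}$, so $H\preceq G\preceq(1+\epsilon)H$. Hence $\operatorname{tr}(\Sigma_iG)\leqslant1-2\epsilon$ and $\|G\|_F\leqslant2N^{2/3}$. By the Sherman–Morrison formula, $H_i$ is positive definite and $H_i^{-1}\preceq G^{-1}+v_iv_i^t/\epsilon$.

Let $\nu$ be the number of bad steps. Summing over all steps yields
$$0\prec H_m^{-1}\preceq I-(1-\epsilon)\sum_{i=1}^m\Sigma_i+\frac{(A+1)\nu}{N}I+\frac1\epsilon V^tV .$$
Thus $V^tV\succeq\epsilon\big(2\epsilon-(A+1)\nu/N\big)I$. By Markov's inequality, it remains to show that $\mathbf E\nu\leqslant CN^{2/3}$.

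*The supermartingale property.* Let $\mathbf E_{i-1}$ denote expectation given $v_1,\dots,v_{i-1}$. At a good step, (A.7) and Chebyshev's inequality bound the conditional probability of $v_i^tGv_i>1-\epsilon$ by $CN^{-2/3}$. By the Cauchy–Schwarz inequality and (A.7),
$$\mathbf E_{i-1}\big[v_iv_i^t\,\mathbb 1\{v_i^tGv_i>1-\epsilon\}\big]\preceq CN^{-1/3}\Sigma_i\preceq\epsilon\Sigma_i .$$
Therefore
$$\mathbf E_{i-1}H_i\preceq G-(1-\epsilon)G\Sigma_iG\preceq\big(G^{-1}+(1-\epsilon)\Sigma_i\big)^{-1}=H_{i-1}.$$
At a bad step $H_i\preceq H_{i-1}$. So $(H_i)$ is a supermartingale in the semidefinite order.

*Counting the bad steps.* At a step with $\|H\|_F>N^{2/3}$, the trace decreases by
$$\sum_j\frac{\lambda_j(H)^2}{N+\lambda_j(H)}\geqslant\frac{\|H\|_F^2}{N+\|H\|_F}\geqslant\tfrac12N^{1/3}.$$
Since $\operatorname{tr}H_0\leqslant AN$, the expected number of such steps is at most $2AN^{2/3}$.

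Next fix $u\leqslant m$. The supermartingale $i\mapsto\operatorname{tr}(\Sigma_uH_i)$ starts at or below $1-4\epsilon$. Its martingale differences vanish at bad steps. At good steps, (A.7) bounds their conditional variance by
$$3\big(\operatorname{tr}\Sigma_iG\Sigma_uG\big)^2\leqslant CN^{-4/3}.$$
There are at most $AN$ steps. By Chebyshev's inequality, $\operatorname{tr}(\Sigma_uH_{u-1})>1-3\epsilon$ has probability at most $CN^{-1/3}$. Summing over $u$ gives $\mathbf E\nu\leqslant CN^{2/3}$. □

The following is a discrete version of the IMS localization used for Schrödinger operators.

**Lemma A.2.** *Let a block matrix $W$ satisfy (A.3), and let $c>0$. Suppose that for every $L$ there is $b_L$ such that $\|Wz\|\geqslant c\|z\|$ whenever $z$ is supported in $L$ consecutive column blocks with indices at least $b_L$. Then $\|Wz\|\geqslant c\|z\|/2$ for all $z$ supported beyond some block.*

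**Proof.** For $t\in\mathbb Z$, let $\chi_t$ be the indicator of the block indices in $[t,t+L)$, acting on rows or on columns. Then
$$\sum_t\|\chi_tz\|^2=L\|z\|^2,\qquad\sum_t\big(\chi_t(a)-\chi_t(b)\big)^2\leqslant2|a-b| .$$
Block $a$ of $(W\chi_t-\chi_tW)z$ equals $\sum_b(\chi_t(b)-\chi_t(a))W_{ab}z_b$. The Minkowski and Young inequalities give
$$\Big(\sum_t\|(W\chi_t-\chi_tW)z\|^2\Big)^{1/2}\leqslant C\sum_{u\in\mathbb Z}\sqrt{2|u|}\,2^{-\delta|u|}\,\|z\|=:C'\|z\|,$$
with $C'$ independent of $L$. If $z$ is supported beyond block $b_L+L$, then
$$c\sqrt L\,\|z\|\leqslant\Big(\sum_t\|W\chi_tz\|^2\Big)^{1/2}\leqslant\sqrt L\,\|Wz\|+C'\|z\| .$$
Take $L\geqslant(2C'/c)^2$. □

From now on, except in the proof of Theorem 3.2 (i), we fix $\xi$ such that (A.2) holds and Theorem 2.1 holds for all rational $r$. Only rational $r$ are used.

**Proof of Corollary 2.2.** Let $r$ satisfy (A.4). Theorem 2.1 and (A.2) give, for every $l\geqslant1$,
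$$\|h\|_{r-\alpha}\leqslant C\|Kh\|_r\leqslant C\big(l^{r/d}\|F_lKh\|_0+l^{(r-\alpha)/d}\|h\|_0\big).\tag{A.8}$$
For $\phi\in\mathcal G_k$ we have
$$\|\phi\|_0^2\leqslant B\langle q\phi,\phi\rangle\leqslant Bk^{\alpha-r}\|q\phi\|_{r-\alpha}\|\phi\|_0 .$$
Apply (A.8) to $h=q\phi$. If $l\geqslant(Dk)^d$ for a large enough integer $D$, the last term in (A.8) can be absorbed on the left. We obtain, for all $\phi\in\mathcal G_k$,
$$\|q\phi\|_{r-\alpha}\leqslant Cl^{r/d}\|F_lK(q\phi)\|_0,\qquad\|\phi\|_0\leqslant Cl^{\alpha/d}\|F_lK(q\phi)\|_0.\tag{A.9}$$
By (2.1), $T$ and $K$ differ by bounded invertible factors. The claim on singular values follows from the min–max principle, (A.2), and (A.9) with $l=(Dk)^d$.

Let $d\geqslant2$. Then
$$\|KMh\|_0\leqslant C\|Mh\|_{-\alpha}\leqslant C\|h\|_{-\alpha}\leqslant C\|Kh\|_0,$$
which is (1.2) for $h=q\phi$. Also $|h_1|\leqslant C\|Kh\|_0$. By the Riesz representation theorem, $e_1=\sqrt3\,y$ lies in the range of the adjoint $K^*w=\mathbf E[w(X)|Y^*=\cdot]$. This proves (i).

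Let $d=1$ and $\theta<\kappa<1$, and choose $r\in(\theta\alpha,\kappa\alpha)$. For $h\neq0$, taking $l=\lceil(\|K\|\|h\|_0/\|Kh\|_0)^{1/\alpha}\rceil$ in (A.8) gives
$$\|KMh\|_0\leqslant C\|h\|_{r-\alpha}\leqslant C\|Kh\|_0^{1-r/\alpha}\|h\|_0^{r/\alpha}.$$
Since $K$ is bounded, (2.2) follows.

Finally let $0<\eta<r<\theta\alpha$, and take $h$ from Theorem 2.1 (iii). For $k\geqslant2$ put $h^{(k)}=E_kh$. Then $Kh^{(k)}=-K(h-h^{(k)})$, and $K$ is bounded from $H_Y^{\eta-\alpha}$ to $H_X^\eta$. Hence, for $s\geqslant0$,
$$\int h^{(k)}=0,\qquad\int y\,h^{(k)}=\tfrac1{\sqrt3},\qquad\|Kh^{(k)}\|_0\leqslant Ck^{\eta-r},\qquad\|h^{(k)}\|_s\leqslant Ck^{s+\alpha-r}.\tag{A.10}$$
If $K^*w=y$, then $1/\sqrt3=\langle w,Kh^{(k)}\rangle\to0$, which is impossible.

Moreover $\|KMh^{(k)}\|_0\geqslant\int KMh^{(k)}=1/\sqrt3$. For $\phi=h^{(k)}/q$, the left side of (2.2) thus stays away from zero, while the right side is $O(k^{\eta-r+\kappa\alpha})$. If $\kappa<\theta$, we can choose $r$ and $\eta$ so that this tends to zero. This proves (ii). □

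### A.2. Proofs of Section 3

**Proof of Theorem 3.1.** Let $r$ satisfy (A.4). We use repeatedly that $p_X$ and the respondents' subdensity $p(x|y)q(y)$ are bounded, and that $n^{-1/2}\asymp k^{-\alpha-\beta}$. All bounds are uniform over $\mathcal P$.

*Step 1: approximation.* Let $g_k$ be the projection of $g$ onto $\mathcal G_k$ in the norm $\|\cdot\|_{\mathcal G}$, and put $b_k=q(g-g_k)$. Then $\|b_k\|_0\leqslant Ck^{-\beta}$, $E_kb_k=0$ and $E_{k-1}Mb_k=0$. By (A.2),
$$\|Kb_k\|_0+\|KMb_k\|_0\leqslant Cn^{-1/2}.\tag{A.11}$$
Put $\widehat s=\mathbb P_n[(1-\Delta g_k(Y))f_{\underline l}(X)]$. Its mean is $F_lKb_k$. Its covariance matrix is at most $CI/n$, because $\|g_k\|_0\leqslant C$. Hence
$$\mathbf E\big[\widehat s\,\widehat s^{\,t}\big]\preceq CI/n,\qquad\|\widehat s\|=O_p\big(\sqrt{l/n}\big).\tag{A.12}$$

*Step 2: the estimated operator.* Let $\mathbf T=\mathbf E[\Delta f_{\underline l}(X)e_{\underline k}(Y)^t]$, so that $\mathbf T\phi=F_lK(q\phi)$, and let $\widehat{\mathbf T}$ be its sample version. For large $n$, (A.9) applies. It shows that $Q=(\mathbf T^t\mathbf T)^{-1/2}$ exists and that $\|Q\|\leqslant Cl^{\alpha/d}$.

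We have $\|f_{\underline l}(x)\|\leqslant Cl$ and $\|e_{\underline k}(y)\|\leqslant k$, as well as
$$\big\|\mathbf E[\Delta\|e_{\underline k}\|^2f_{\underline l}f_{\underline l}^t]\big\|\leqslant Ck,\qquad\big\|\mathbf E[\Delta\|f_{\underline l}\|^2e_{\underline k}e_{\underline k}^t]\big\|\leqslant Cl .$$
Since $lk^2\log n=o(n)$, inequality (B) gives $\|\widehat{\mathbf T}-\mathbf T\|=O_p(\sqrt{l\log n/n})$.

Write $\widehat{\mathbf T}Q=U+R$, where $U=\mathbf TQ$ has orthonormal columns. As $\beta>d$,
$$\sqrt l\,\|R\|=O_p\big(l^{1+\alpha/d}\sqrt{\log n/n}\big)=O_p\big(k^{d-\beta}(\log n)^C\big)=o_p(1).$$
With probability tending to one, $\widehat{\mathbf T}$ therefore has full column rank. On this event, with ${}^+$ denoting the Moore–Penrose inverse,
$$\widehat g_n-g_k=Q(U+R)^+\widehat s,\qquad\|(U+R)^+-U^t\|\leqslant C\|R\|.\tag{A.13}$$
In particular, $\sqrt k\,\|\widehat g_n-g_k\|_0=O_p(l^{1+\alpha/d}n^{-1/2})=o_p(1)$.

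*Step 3: propagation of the first-step error.* Let $\Lambda$ be a bounded operator from $H_Y^{r-\alpha}$ into a Hilbert space, and define $\Lambda_nz=\Lambda(q\,Qz)$ for $z\in\mathbb R^k$. By (A.9),
$$\|\Lambda_n\|_F\leqslant Cl^{r/d}\min\big(\|\Lambda\|_F,\sqrt k\,\|\Lambda\|\big).$$
By (A.12), $\mathbf E\|\Lambda_nU^t\widehat s\|^2\leqslant C\|\Lambda_n\|_F^2/n$. Also $\|R\|\|\widehat s\|=o_p(n^{-1/2})$. Thus (A.13) yields
$$\big\|\Lambda\big(q(\widehat g_n-g_k)\big)\big\|^2=O_p\Big(\frac{l^{2r/d}}n\min\big(\|\Lambda\|_F^2,\,k\|\Lambda\|^2\big)\Big).\tag{A.14}$$

*Step 4: the second step.* For any number $m$ of basis functions,
$$\begin{aligned}\widehat\psi_n-F_m\psi={}&F_mKM\big(q(\widehat g_n-g_k)\big)-F_mKMb_k\\&+(\mathbb P_n-\mathbf E)\big[Yg_k(Y)f_{\underline m}(X)\big]+(\mathbb P_n-\mathbf E)\big[Yf_{\underline m}(X)e_{\underline k}(Y)^t\big](\widehat g_n-g_k).\end{aligned}$$
The second term is $O(n^{-1/2})$ by (A.11). The third is $O_p(\sqrt{m/n})$. The matrix in the fourth has Hilbert–Schmidt norm $O_p(\sqrt{mk/n})$, so that term is $o_p(\sqrt{m/n})$. It remains to bound the first term by (A.14).

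For the mean, use the decomposition with $m=1$. Its left side is then $\widehat\mu_n-\mu$, and $\Lambda=F_1KM$ has rank one. Hence $|\widehat\mu_n-\mu|^2=O_p(l^{2r/d}/n)$. For $d\geqslant2$ this is $O_p(1/n)$. For $d=1$ we have
$$l^{2r}/n\asymp n^{-1+r/(\alpha+\beta)}(\log n)^{2r},$$
which is $O(n^\varepsilon\rho_n)$ when $r$ is close enough to $\theta\alpha$.

For the regression, take $\Lambda=KM$ and $m=\lceil n^{d/(2\alpha+d)}\rceil$. If $d\geqslant2$, then (A.14) is $O_p(k/n)=O_p(m/n)$. If $d=1$, choose $r>\max(\theta\alpha,1/2)$. By (A.2),
$$\sum_{j\geqslant1}j^{2(\alpha-r)}\|Ke_j\|_0^2\leqslant C\sum_{j\geqslant1}j^{-2r}<\infty .$$
So $KM:H_Y^{r-\alpha}\to H_X^0$ is Hilbert–Schmidt, and (A.14) is $O_p(l^{2r}/n)$. If $\theta\alpha\geqslant1/2$, take $r$ close to $\theta\alpha$ as before. Otherwise take $r$ close to $1/2$, which gives $l^{2r}=O(m)$ because $2\beta>1$.

Finally, (A.2) bounds $\|(I-F_m)\psi\|_0^2$ and $\|(I-F_m)p_X\|_0^2$ by $Cm^{-2\alpha/d}\leqslant Cm/n$. Also $\|\widehat p_n-F_mp_X\|_0^2=O_p(m/n)$. Since $p_X\geqslant c$ and $|\varphi|\leqslant1$, we have pointwise
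$$|\widehat\varphi_n-\varphi|\leqslant C\big(|\widehat\psi_n-\psi|+|\widehat p_n-p_X|\big).$$
This is immediate where $\widehat p_n\geqslant p_X/2$. Elsewhere the left side is at most $2$ and $|\widehat p_n-p_X|\geqslant c/2$. The theorem follows. □

**Proof of Theorem 3.2.** *Part (i).* The constants in this part do not depend on $\xi$. Take $(q,g)=(1/2,2)\in\mathcal P$ and reveal all outcomes. Then $p_Y=1$, the density $p_X=Ke_0$ does not depend on $\xi$, and $\psi=Ke_1/\sqrt3$. So $\langle\psi,f_i\rangle$ equals a known constant plus $\sigma_{i1}\xi_{i1}/\sqrt3$.

Let $m=\lceil n^{d/(2\alpha+d)}\rceil$ and $\zeta=(\xi_{i1})_{m\leqslant i<2m}$, and condition on the other entries of $\xi$. In this range $\sigma_{i1}\asymp n^{-1/2}$. The coefficients of $\widetilde\varphi_np_X$ define an estimator $\widetilde\zeta$ such that $\|\widetilde\varphi_n-\varphi\|_X^2<c\,m/n$ implies the event
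$$\mathcal E_\zeta=\{\|\widetilde\zeta-\zeta\|^2\leqslant C_1cm\}.$$

Let $P_\zeta$ be the law of one complete observation. Since $p(x|y)$ is bounded below, $\chi^2(P_\zeta,P_0)\leqslant C_2m/n$. The likelihood ratio of $P_\zeta^n$ to $P_0^n$ thus has second moment at most $e^{C_2m}$.

Let $\pi$ be the uniform law of $\zeta$. Every ball of radius $\sqrt{C_1cm}$ has $\pi$-measure at most $(C_3c)^{m/2}$. By the Cauchy–Schwarz inequality and Fubini's theorem,
$$\int P_\zeta^n(\mathcal E_\zeta)\,\pi(d\zeta)\leqslant e^{C_2m/2}\Big(\int P_0^n(\mathcal E_\zeta)\,\pi(d\zeta)\Big)^{1/2}\leqslant e^{C_2m/2}(C_3c)^{m/4}\leqslant e^{-m}$$
for small enough $c$. Integrate over the other entries of $\xi$ and sum over $n$. The sum is finite, so $\mathbb P(\|\widetilde\varphi_n-\varphi\|_X^2<c\,m/n)\to0$ for almost every $\xi$.

*Part (ii).* We use Le Cam's two-point argument. Choose $0<2\eta<r<\theta\alpha$ and take $h^{(k)}$ from (A.10), now with
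$$k=\lceil n^{1/(2(\alpha+\beta-2\eta))}\rceil,\qquad t=c_0\,k^{-(\alpha+\beta-r)} .$$
Let $q=1/2$, $g_0=2$ and $g_1=2+2th^{(k)}$. By (A.10), $\|th^{(k)}\|_\beta\leqslant Cc_0$. Since $\beta>1$, we also have $\|\cdot\|_\infty\leqslant C\|\cdot\|_\beta$. So both pairs $(q,g_0)$ and $(q,g_1)$ belong to $\mathcal P$ if $c_0$ is small.

Under both pairs, the respondents have subdensity $p(x|y)/2$. The covariates of the nonrespondents have subdensities $Ke_0/2$ and $Ke_0/2+tKh^{(k)}$, respectively. The laws $P_0$ and $P_1$ of $(\Delta,Y,X)$ therefore satisfy
$$n\,\chi^2(P_1,P_0)\leqslant Cnt^2\|Kh^{(k)}\|_0^2\leqslant Cnk^{-2(\alpha+\beta-\eta)}\to0 .$$
Hence the total variation distance between $P_0^n$ and $P_1^n$ tends to zero.

The two means differ by $t/\sqrt3$. Since $\mu=\int\varphi\,p_X$ and $|\varphi|\leqslant1$, the two regression functions satisfy
$$t/\sqrt3\leqslant C\|\varphi_1-\varphi_0\|_0+t\|Kh^{(k)}\|_0 .$$
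The last term is $o(t)$, so $\|\varphi_1-\varphi_0\|_0\geqslant ct$ for large $n$.

Every estimator of $\varphi$ or $\mu$ thus has squared error at least $ct^2$ with probability at least $1/2-o(1)$ under one of the two pairs. Finally,
$$t^2\asymp n^{-(\alpha+\beta-r)/(\alpha+\beta-2\eta)},$$
which is of larger order than $n^{-\varepsilon}\rho_n$ when $r$ is close to $\theta\alpha$ and $\eta$ is small. □
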